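# The Logarithmic Price of Fault Tolerance in One-Round Private Aggregation of Time-Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Rastogi and Nath release $k$ Fourier coefficients of a distributed time-series with noise $O(k/\epsilon)$. Their fault-tolerant extension raises this to $O(k\sqrt f/\epsilon)$ when $f$ users fail. We determine the optimal error for *one-round* protocols, in which each of $U$ users sends one message after an arbitrary trusted, data-independent setup. We require $\epsilon$-differential privacy, $\epsilon\le1$, against an aggregator that colludes with half of the users.

If the $f\le U/2$ failed users are fixed in advance, the optimal root-mean-square error is
$$\Theta\Big(\min\Big\{U,\ \frac{k+\sqrt{fk\min\{k,L\}}}{\epsilon}\Big\}\Big),\qquad L=\log\Big(2+\frac{\epsilon^2U}{k(k+f)}\Big).$$
If they are chosen adaptively, it is $\Theta((k+f\log U)/\epsilon)$, provided $1\le f\le\epsilon U^{1/20}$ and $k\le\epsilon U$. The second upper bound holds even when the faulty users send arbitrary messages.

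## 1 Introduction

Suppose an untrusted aggregator wants the sum of many users' weight, traffic or location time-series. Rastogi and Nath [9] compress each series to $k$ Fourier coefficients and compute a noisy sum of these under encryption. Two kinds of user can spoil the result.

- **Failed users** stop responding. In [9, Sec. 6.2] each leaves an uncancelled Laplace mask, so $f$ failures multiply the noise by about $\sqrt f$.
- **Breakers** send arbitrary messages. The utility guarantee of [9] assumes there are none.

With extra rounds and enough honest survivors, leftover masks can be removed [2]. We ask how much error is unavoidable when each user speaks only once. The protocol of [9] is itself interactive, but its masks give the same error in one round (Sec. 4.2), and we use that error as our benchmark.

| | Privacy | Error with $f\ge1$ faults | Matching lower bound |
|---|---|---|---|
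| Laplace masks [9] | $\epsilon$ | $k\sqrt f/\epsilon$ | none given |
| Binary tree [5], $k=1$ | $(\epsilon,\delta)$ | $\sqrt f\,\mathrm{polylog}(U/\delta)/\epsilon$ | none given |
| Correlated Gaussians [13] | $(\epsilon,\delta)$ | $\sqrt{fk\log(1/\delta)}/\epsilon$ | Gaussian noise, linear decoders |
| **Here, static failures** | $\epsilon$ | $(k+\sqrt{fk\min\{k,L\}})/\epsilon$ | all one-round protocols |
| **Here, adaptive failures or breakers** | $\epsilon$ | $(k+f\log U)/\epsilon$ | all one-round protocols |

Table 1: Error bounds. The parameter ranges for the last two rows are given in Theorems 3.1 and 3.2.

Our contributions are as follows.

► We give the Gated Masking Algorithm (GMA), which obtains pure differential privacy from Gaussian masks. It absorbs $k/\log U$ static failures with error $O(k/\epsilon)$, the error of a trusted server.

► We prove a matching lower bound for every one-round protocol that resists $U/2$ colluders. The saving over Laplace masks is at most of order $\sqrt{k/L}$ when $L\le k$, and it disappears when $L\ge k$. Thus the cost of a failure grows with the number of users who did *not* fail.

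► We show that each adaptive fault costs $\Theta((\log U)/\epsilon)$, for $f\le\epsilon U^{1/20}$. This holds already for a sum of bits, where a single static failure costs $O(1/\epsilon)$. Given a correct setup, breakers cost no more than adaptive failures, up to a constant.

## 2 Preliminaries

### 2.1 Problem Setup and System Model

Throughout, $U\ge2$ and $0<\epsilon\le1$. Logarithms are natural, and $c$ denotes positive absolute constants.

**From time-series to vectors.** Each user holds a series in $[-1,1]^n$. We measure a series by its root-mean-square value over the $n$ timestamps. For odd $k\le n$, let $\mathcal V_k$ be the $k$-dimensional space of real series with frequencies of absolute value less than $k/2$.

Let $x_u\in\mathbb R^k$ be the projection of user $u$'s series onto $\mathcal V_k$, in orthonormal coordinates. Its Euclidean norm satisfies $|x_u|\le1$. The squared error of an estimate in $\mathcal V_k$ is its squared error for $\sum_ux_u$ plus a reconstruction term that does not depend on the protocol.

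We therefore study sums of vectors in the unit ball of $\mathbb R^k$, for any $k\ge1$. The lower bounds use only inputs in $H_k=\{\pm1/\sqrt k\}^k$. They transfer to series with no reconstruction error by the following lemma, proved in Appendix A.

**Lemma 2.1.** *Let $k=2k'-1\le n$. There is a linear map $J:\mathbb R^{k'}\to\mathcal V_k$ with $J(H_{k'})\subseteq[-1,1]^n$ and $|J\xi|\ge|\xi|/\sqrt2$ for all $\xi$.*

Indeed, users holding $\xi_u\in H_{k'}$ can run a time-series protocol on $J\xi_u$. The aggregator projects the result onto the range of $J$ and inverts $J$. This changes our bounds only by constant factors.

**One-round protocols.** A setup draws keys $\rho=(\rho_0,\dots,\rho_U)$ from an arbitrary joint distribution, independently of the data. The keys include all random coins. User $u$ sends a message determined by $(x_u,\rho_u)$. The aggregator outputs a function of $\rho_0$ and the messages it receives, and it knows who sent each one. We place no limit on computation or message length.

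Write $g_F(x)$ for the output when the messages from the set $F$ are missing, and put
$$N_F(x)=g_F(x)-\sum_{u\notin F}x_u .$$
Note that $N_F(x)$ does not depend on $x_u$ for $u\in F$.

### 2.2 Privacy and Error

**Definition 2.1 (Privacy).** *The view of a coalition $C$ consists of $\rho_0$, the keys of $C$, and the messages of all users outside $C$. A protocol is $(\epsilon,\delta)$-private if, whenever $|C|\le U/2$ and $x,x'$ differ only at one user outside $C$, every event $A$ satisfies*
$$\Pr[\mathrm{view}(x)\in A]\le e^\epsilon\Pr[\mathrm{view}(x')\in A]+\delta .$$
*It is $\epsilon$-private if this holds with $\delta=0$.*

**Definition 2.2 (Error).** *The static and adaptive errors with $f$ failures are, respectively,*
$$\sup_x\max_{|F|\le f}\big(\mathbb E_\rho|N_F(x)|^2\big)^{1/2}\quad\text{and}\quad\sup_x\Big(\mathbb E_\rho\max_{|F|\le f}|N_F(x)|^2\Big)^{1/2}.$$
*The error with $f$ breakers is defined like the adaptive error, with the inner maximum also ranging over arbitrary replacements of the messages from $F$.*

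## 3 Results and Sketch of the Proofs

Put $\Lambda=\epsilon^2U/(k(k+f))$ and $L=\log(2+\Lambda)$.

**Theorem 3.1 (Static failures).** *For $0\le f\le U/2$, the optimal static error of an $\epsilon$-private one-round protocol is*
$$\Theta\Big(\min\Big\{U,\ \frac{k+\sqrt{fk\min\{k,L\}}}{\epsilon}\Big\}\Big).$$

**Theorem 3.2 (Adaptive faults).** *For $1\le f\le\epsilon U^{1/20}$ and $k\le\epsilon U$, the optimal adaptive error of an $\epsilon$-private one-round protocol is $\Theta((k+f\log U)/\epsilon)$. The same is true of the error with $f$ breakers.*

**1) Gating (Sec. 4).** A Gaussian mask violates pure privacy only when it has an unusually large component along the user's vector. In that event the user sends the mask alone. Every user might do this, so the event must be rare on the scale of $U$. This is the source of the logarithm.

**2) Failures force additive noise (Sec. 5).** An aggregator can pretend that users failed, and colluders can try many inputs with the same keys. By averaging the resulting outputs, they obtain a user's vector plus noise that is almost independent of it. Privacy forces such noise to have long tails in most directions, and hence to be large.

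**3) Steering (Sec. 6).** The tails are long enough that some user's failure shifts the averaged error by $\Omega((\log U)/\epsilon)$. We show that $f$ such shifts can be accumulated, even against a nonlinear decoder.

## 4 Gated Masking Algorithm

### 4.1 The Algorithm

Fix $\lambda\ge1$ and let $\sigma=112\lambda/\epsilon$. Let $\psi$ equal $1$ on $[-\lambda\sigma,\lambda\sigma]$, vanish outside $[-2\lambda\sigma,2\lambda\sigma]$, and be linear in between. Put $\beta=\mathbb E\psi(\sigma G)$ for a standard normal $G$. Then $\beta\ge2/3$ and $1-\beta\le2e^{-\lambda^2/2}$.

Let $\nu$ be the density of $k$ independent Laplace variables of scale $8\sqrt k/\epsilon$. Its second moment is $128k^2/\epsilon^2$. A shift of Euclidean length at most $2$ changes $\nu$ by a factor of at most $e^{\epsilon/4}$.

**Algorithm 4.1** GMA(parameter $\lambda$)

1. The setup draws independent $r_u\sim N(0,\sigma^2I_k)$ and $Z\sim\nu$. It gives $r_u$ to user $u$ and $\rho_0=Z+\sum_ur_u$ to the aggregator.
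2. User $u$ sets $\theta_u=x_u/|x_u|$, or any fixed unit vector if $x_u=0$. The user draws a bit $b_u$ with mean $\psi(\langle r_u,\theta_u\rangle)$ and sends $y_u=r_u+b_ux_u/\beta$.
3. The aggregator outputs $\sum_{u\notin F}y_u-\rho_0$.

Each user does $O(k)$ arithmetic operations. The key $\rho_0$ is a Laplace-perturbed sum, the kind of quantity that the distributed protocol of [9] was designed to compute. We treat the setup as ideal, and each release needs fresh keys.

**Theorem 4.1 (Privacy).** *GMA is $\epsilon$-private, even against $U-1$ colluders.*

**Proof.** Fix a user, drop the subscript, and reveal all other users' keys. The view is a function of those keys and the independent pair $(y,r+Z)$.

Let $\varphi$ be the density of $r$, let $h=|x|/\beta\le2$, and write $z=\langle y,\theta\rangle$. The density $q$ of $y$ satisfies
$$\frac{q(y)}{\varphi(y)}=1-\psi(z)+\psi(z-h)\exp\Big(\frac{h(z-h/2)}{\sigma^2}\Big).$$
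If $\psi(z-h)>0$, then $|z-h/2|\le3\lambda\sigma$, so the exponent has absolute value at most $6\lambda/\sigma\le1$. Hence
$$\Big|\frac{q(y)}{\varphi(y)}-1\Big|\le\frac{2}{\lambda\sigma}+\frac{12\lambda}{\sigma}\le\frac\epsilon8 .$$
Given $y$ and $b$, the density of $r+Z$ at $s$ is $\nu(s-y+bh\theta)$, which is within a factor $e^{\epsilon/4}$ of $\nu(s-y)$. The joint densities for two inputs therefore have ratio at most $e^{\epsilon/2}\frac{1+\epsilon/8}{1-\epsilon/8}\le e^\epsilon$. ∎

### 4.2 Analyzing Accuracy

**Theorem 4.2 (Utility).** *The squared static error of GMA is at most $3Ue^{-\lambda^2/2}+fk\sigma^2+128k^2/\epsilon^2$.*

**Proof.** We have
$$N_F=\sum_{u\notin F}(b_u/\beta-1)x_u-\sum_{u\in F}r_u-Z .$$
The summands are independent and have mean zero, and $\mathrm{Var}(b_u/\beta)=(1-\beta)/\beta\le3e^{-\lambda^2/2}$. ∎

Take $\lambda^2=2L$. Since $Ue^{-L}\le k(k+f)/\epsilon^2$, the error is $O((k+\sqrt{fkL})/\epsilon)$.

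When $k<L$, use Laplace masks as in [9]: draw $r_u\sim\nu$ and send $y_u=r_u+x_u$. The pair $(y,r+Z)$ then has density $\nu(y-x)\nu(s-y+x)$, so the protocol is $\epsilon$-private. Its squared error is $128(f+1)k^2/\epsilon^2$.

Finally, sending nothing and outputting $0$ has error at most $U$. These three protocols give the upper bound in Theorem 3.1.

## 5 Lower Bound for Static Failures

### 5.1 Basics: Two Inequalities

If $\xi_1,\dots,\xi_m$ are independent and $G$ is a square-integrable vector-valued function of them, then
$$\sum_j\mathbb E\big|\mathbb E[G\mid\xi_j]-\mathbb EG\big|^2\le\mathbb E|G|^2. \tag{1}$$
This is Bessel's inequality, since the terms are projections of $G$ onto mutually orthogonal subspaces.

The second inequality says that nearly additive private noise has exponential tails, down to probabilities comparable to its failure to be additive.

**Lemma 5.1.** *Let $V,V^+,V^-$ and $w^+,w^-\ge0$ be random variables with*
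$$V^+\ge V+\tfrac12-w^+,\qquad V^-\le V-\tfrac12+w^- .$$
*Let $\mathcal E$ be an event such that $\Pr[\mathcal E,V^+>\tau]\le e^\epsilon\Pr[\mathcal E,V^->\tau]+\delta$ for all $\tau$. Then for all $\tau$ and all integers $m\ge1$,*
$$\Pr[\mathcal E,V>\tau]\le e^{\epsilon m}\Big(\Pr[\mathcal E,V>\tau+\tfrac m2]+16\,\mathbb E\big[(w^+)^2+(w^-)^2\big]+m\delta\Big).$$

**Proof.** Put $\tau_j=\tau+j/2$ and $P_j=\Pr[\mathcal E,V>\tau_j]$. Define the events
$$A_j=\{V>\tau_j,\ V^+\le\tau_j+\tfrac14\},\qquad B_j=\{V\le\tau_{j+1},\ V^->\tau_j+\tfrac14\}.$$
The hypothesis at $\tau_j+\frac14$ gives
$$P_j\le e^\epsilon(P_{j+1}+\Pr[B_j])+\delta+\Pr[A_j].$$
On $A_j$ we have $\tau_j\in[V+\frac14-w^+,V)$. This interval is empty unless $w^+>\frac14$, in which case it contains at most $2w^++\frac12\le16(w^+)^2$ of the points $\tau_j$. Hence $\sum_j\Pr[A_j]\le16\,\mathbb E(w^+)^2$.

On $B_j$ we have $\tau_j\in[V-\frac12,V-\frac34+w^-)$, so likewise $\sum_j\Pr[B_j]\le16\,\mathbb E(w^-)^2$. Unrolling the recursion $m$ times completes the proof. ∎

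### 5.2 Failures Force Nearly Additive Noise

Fix an $(\epsilon,\delta)$-private protocol and $1\le f\le U/2$. Let $D$ be the first $d=\lfloor U/2\rfloor+1$ users, and freeze the other users' inputs at a point of $H_k$.

For $u\in D$, the *attacker of $u$* is the aggregator together with the coalition $D\setminus\{u\}$. It can generate the coalition's messages for any inputs, and it can discard any messages. So for every $F$ and every choice of the coalition's inputs, it can compute
$$g_F(x)-\sum_{w\notin F\cup\{u\}}x_w=N_F(x)+\mathbf 1[u\notin F]\,x_u, \tag{2}$$
where $x_u$ is the true input of $u$.

**Lemma 5.2.** *Let $\alpha$ be the static error. There are $\kappa\in[\frac13,1]$ and vectors $R_u$, $W_u(\xi)$, determined by the keys, such that the attacker of $u$ can compute*
$$Y_u(\xi)=\kappa\xi+R_u+W_u(\xi)$$
*when $x_u=\xi$. If $u\in D$ and $X\in H_k$ are uniform and independent of each other and of the keys, then*
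$$\mathbb E|R_u|^2\le\alpha^2/f,\qquad\mathbb E|W_u(X)|^2\le\alpha^2/d .$$

**Proof.** Draw $v_1,\dots,v_f$ independently and uniformly from $D$, and let $F=\{v_1,\dots,v_f\}$. Put
$$\kappa=\Pr[u\notin F]=(1-1/d)^f\ge(1-1/d)^{d-1}\ge1/3 .$$
For fixed keys, define $\bar N(x)=\mathbb E_FN_F(x)$ and $\bar N_u(x)=\mathbb E_F[N_F(x)\mid v_1=u]$. By (1) and the symmetry of $v_1,\dots,v_f$, every $x$ satisfies
$$\mathbb E_{\rho,u}|\bar N(x)-\bar N_u(x)|^2\le\alpha^2/f. \tag{3}$$
By averaging (2) over these two distributions of $F$ and subtracting, the attacker computes
$$S_u(x)=\kappa x_u+\bar N(x)-\bar N_u(x). \tag{4}$$

Let $\mathbb E_x$ average over independent uniform inputs in $H_k$ for the users of $D$. The attacker averages (4) over the coalition's inputs. Since $\bar N_u$ does not depend on $x_u$, the result is $Y_u(\xi)$ with
$$R_u=\mathbb E_x[\bar N-\bar N_u],\qquad W_u(\xi)=\mathbb E_x[\bar N\mid x_u=\xi]-\mathbb E_x\bar N .$$
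The bound on $R_u$ follows from (3) and Jensen's inequality. The bound on $W_u$ follows from (1), applied to $\bar N$ as a function of the $d$ inputs. ∎

### 5.3 Nearly Additive Noise Is Large

**Theorem 5.3.** *Suppose an $(\epsilon,\delta)$-private one-round protocol has static error $\alpha$ with $1\le f\le U/2$ failures. If $1\le\ell\le k$ and $\alpha^2/d+\delta/\epsilon\le10^{-5}e^{-2\ell}$, then $\alpha\ge c\sqrt{fk\ell}/\epsilon$.*

**Proof.** We test whether the attacker's vector lies in a cone around $X$. For $0\le\gamma\le\frac12$, define
$$\Phi(y)=\frac{\langle y,X\rangle-\gamma|y|}{\kappa},\qquad V=\Phi(R_u),\qquad V^\pm=\Phi(Y_u(\pm X)).$$
Adding $\kappa X$ to $y$ increases $\Phi$ by at least $1-\gamma$, and subtracting it decreases $\Phi$ by at least $1-\gamma$. Also, $\Phi$ is $5$-Lipschitz.

Lemma 5.1 therefore applies with $w^\pm=5|W_u(\pm X)|$ and $\mathcal E$ the sure event. Its probability hypothesis is privacy, applied for each fixed $u$ and $X$.

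Take $m=\lceil\ell/\epsilon\rceil$. Then
$$e^{\epsilon m}(800\alpha^2/d+m\delta)\le e^{\ell+1}\cdot800\ell\cdot10^{-5}e^{-2\ell}<\tfrac18,$$
and so
$$\Pr[V>\tau]\ge\tfrac38\quad\Longrightarrow\quad\Pr\Big[V>\tau+\frac{\ell}{2\epsilon}\Big]\ge\tfrac14e^{-\ell-1}. \tag{5}$$
Let $a=(\mathbb E|R_u|^2)^{1/2}/\kappa\le3\alpha/\sqrt f$. It suffices to show that $a\ge c\sqrt{k\ell}/\epsilon$.

*Case $k\ge32$.* Decreasing $\ell$ by a factor of at most $32$, we may assume $1\le\ell\le k/32$. Take $\gamma=\sqrt{8\ell/k}$. Since $X$ is independent of $R_u$, Hoeffding's inequality gives
$$\Pr[V>0]\le e^{-k\gamma^2/2}=e^{-4\ell}<\tfrac14e^{-\ell-1}.$$
By Markov's inequality and the symmetry of $X$, with probability at least $\frac38$ we have both $|R_u|\le2\kappa a$ and $\langle R_u,X\rangle\ge0$. On that event $V\ge-2\gamma a$.

Thus (5) forces $\tau+\ell/(2\epsilon)<0$ for every $\tau<-2\gamma a$. This gives
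$$a\ge\frac{\ell}{4\gamma\epsilon}=\frac{\sqrt{k\ell}}{4\sqrt8\,\epsilon}.$$

*Case $k<32$.* We may assume $\ell=1$. Take $\gamma=0$, so that $V$ is symmetric. Then (5) with $\tau=-1/(4\epsilon)$ gives $\Pr[V>1/(4\epsilon)]\ge e^{-2}/4$. Hence $a^2\ge\mathbb EV^2\ge c/\epsilon^2$. ∎

Theorem 5.3 allows $\delta>0$, so the logarithm persists under approximate privacy with $\delta$ polynomially small in $U$. Appendix B completes the proof of Theorem 3.1 by supplying the term $k/\epsilon$ and treating small $\Lambda$.

## 6 Adaptive Faults

### 6.1 Tolerating Breakers

For a list $y=(y_1,\dots,y_U)$, define
$$\|y\|_{(f)}=\max_{|A|\le f}\Big|\sum_{u\in A}y_u\Big| .$$
We change only Step 3 of GMA. The aggregator reads missing or malformed messages as $0$. Among the lists obtained by zeroing at most $f$ entries of the received list, it chooses one, $\tilde y$, that minimizes $\|\cdot\|_{(f)}$. It outputs $\sum_u\tilde y_u-\rho_0$.

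This decoder uses exhaustive search. If users only fail, the original Step 3 already achieves the bound below.

**Theorem 6.1.** *With $\lambda^2=2\log U$, this protocol is $\epsilon$-private and has error $O((k+f\log U)/\epsilon)$ with $f\ge1$ breakers.*

**Proof.** The messages are unchanged, so privacy follows from Theorem 4.1.

Let $y$ be the honest list. Zeroing the breakers' entries is one of the decoder's options, so $\|\tilde y\|_{(f)}\le\|y\|_{(f)}$. The lists $y$ and $\tilde y$ differ in at most $2f$ positions. Therefore
$$\Big|\sum_u\tilde y_u-\sum_uy_u\Big|\le4\|y\|_{(f)}\le4\|r\|_{(f)}+8f .$$
There are at most $(U+1)^f$ sets $A$ of size at most $f$, and each satisfies $\mathbb E\exp\big(|\sum_{u\in A}r_u|^2/(4f\sigma^2)\big)\le2^{k/2}$. By Jensen's inequality,
$$\mathbb E\|r\|_{(f)}^2\le f\sigma^2\big(2k+4f\log(U+1)\big)=O\big((k+f\log U)^2/\epsilon^2\big).$$
By Theorem 4.2, $\sum_uy_u-\rho_0$ estimates $\sum_ux_u$ with error $O(k/\epsilon)$. Omitting the breakers' inputs changes the target by at most $f$. ∎

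### 6.2 Each Adaptive Failure Costs a Logarithm

**Theorem 6.2.** *Let $U$ exceed a sufficiently large absolute constant, let $1\le f\le\epsilon U^{1/20}$, and let $\delta\le1/U$. Every $(\epsilon,\delta)$-private one-round protocol has adaptive error at least $f\log U/(800\epsilon)$, even for $k=1$.*

**Proof Sketch.** We choose the failed users one at a time, and track the error averaged over the inputs and the remaining failures. These choices depend on the keys. However, the attacker of a random user can reproduce them with high probability, so Lemma 5.1 still applies jointly with the event that a search for the next user has not yet succeeded. This shows that the search rarely fails. The full proof is in Appendix C.

Theorem 3.2 follows from Theorems 6.1 and 6.2 and Lemma B.1, which supplies the term $k/\epsilon$. For bounded $U$, the hypotheses make $(k+f\log U)/\epsilon$ bounded, and Lemma B.1 alone gives the lower bound.

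## 7 Related Work

**Fault-tolerant aggregation.** Masks that remain in the output after a failure come from [9]. Chan, Shi and Song [5] tolerate failures in one round using a tree of partial sums. Both works use encryption with reusable keys, whereas our protocols need fresh correlated keys.

The closest work is that of Vithana et al. [13]. They optimize correlated Gaussian noise against dropouts and collusion, under approximate privacy and with linear decoding. Our upper bounds achieve pure privacy, and our lower bounds allow arbitrary keys, encoders and decoders.

**Malicious users.** Manipulation has been studied in the local model [6] and the shuffle model [14]. Our decoder for breakers applies the resilience principle of Steinhardt, Charikar and Valiant [11].

**Techniques.** Gating is related to the use of rejection sampling to make local randomizers purely private [3]. In our setting the message must also remain close to a mask fixed during setup.

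That colluders can re-evaluate a non-interactive protocol on inputs of their choice is the residual-function observation of [1, 7]. Steinke and Ullman [12] proved a $\sqrt{k\log(1/\delta)}$ lower bound for a trusted server. In Theorem 5.3, the quantity $\alpha^2/d$ plays the role of $\delta$ even when privacy is pure.

Steering a conditional expectation is a classical idea from the study of imperfect randomness [10]. Appendix B uses the packing method of [8] and the fingerprinting identity of [4].

## 8 Conclusion

For one-round protocols that resist $U/2$ colluders, the $k\sqrt f/\epsilon$ error of Laplace masks can be reduced to $(k+\sqrt{fk\min\{k,L\}})/\epsilon$, or to the trivial bound $U$, and no further. In the range of Theorem 3.2, each adaptive failure or breaker costs $\Theta((\log U)/\epsilon)$.

Our lower bounds use collusion, and we do not know whether the logarithms survive without it. We have not optimized the constants or the exponent $1/20$.

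## A Band-Limited Inputs

**Proof of Lemma 2.1.** The normalized Fejér kernel
$$\phi(t)=\frac1{k'}\sum_{|j|<k'}\Big(1-\frac{|j|}{k'}\Big)e^{2\pi ijt}$$
is nonnegative, and its translates by $l/k'$, for $0\le l<k'$, sum to $1$. Put $s=\sqrt{k'}\,\xi$, and let $J\xi$ be the function $\sum_ls_l\phi(t-l/k')$ sampled at $t=1/n,2/n,\dots,1$. If $\xi\in H_{k'}$, all its values lie in $[-1,1]$.

Let $\hat s(j)=\frac1{k'}\sum_ls_le^{-2\pi ijl/k'}$. The frequencies $|j|<k'$ are distinct modulo $n$, so Parseval's identity gives
$$|J\xi|^2=\sum_{j=0}^{k'-1}\Big[\Big(1-\frac j{k'}\Big)^2+\Big(\frac j{k'}\Big)^2\Big]|\hat s(j)|^2\ge\frac{|\xi|^2}2. \qquad∎$$

## B Static Failures

In this appendix, $\alpha$ is the static error of an $\epsilon$-private one-round protocol.

**Lemma B.1.** *Even for $f=0$, we have $\alpha\ge c\min\{U,k/\epsilon\}$.*

**Proof.** By Hoeffding's inequality, a maximal $1$-separated set $\mathcal C\subseteq H_k$ has at least $e^{k/8}$ points, and hence at least two. Let $m=\min\{U,\lceil k/(8\epsilon)\rceil\}$. For each $\xi\in\mathcal C$, give $\xi$ to the first $m$ users and fixed inputs to the rest.

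The open balls of radius $m/2$ around the resulting sums are disjoint. Under its own input, each contains the output with probability at least $1-q$, where $q=4\alpha^2/m^2$. If $q\le1$, fix one input and apply group privacy to the other balls:
$$q\ge(|\mathcal C|-1)e^{-\epsilon m}(1-q)\ge\frac{1-q}{2e}.$$
Thus $q\ge1/7$ in all cases. ∎

**Lemma B.2.** *If $1\le f\le U/2$ and $\sqrt k/\epsilon\ge36$, then $\alpha\ge\min\{d/18,\ \sqrt{fk}/(36\epsilon)\}$.*

**Proof.** Assume $\alpha\le d/18$, and use the notation of Lemma 5.2. Draw $\mu$ uniformly from $[-1,1]^k$. Given $\mu$, draw the inputs in $D$ independently from the product distribution on $H_k$ with mean $\mu/\sqrt k$. Put $z_u=x_u-\mu/\sqrt k$, so that $\mathbb E\langle x_u,z_u\rangle=2/3$.

Let $h_j(\mu)$ be the conditional mean of the $j$th coordinate $\bar N^{(j)}$ of $\bar N$. Differentiating the input probabilities gives
$$(1-\mu_j^2)\,\partial_jh_j(\mu)=\sqrt k\sum_{u\in D}\mathbb E\big[\bar N^{(j)}z_u^{(j)}\mid\mu\big].$$
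Integrating by parts and summing over $j$, we get
$$\sum_{u\in D}\mathbb E\langle\bar N,z_u\rangle=\frac2{\sqrt k}\,\mathbb E\langle\bar N,\mu\rangle\ge-2\alpha .$$
Also $\mathbb E\langle\bar N_u,z_u\rangle=0$, because $\bar N_u$ does not depend on $x_u$. For uniform $u\in D$, equation (4) now gives
$$\mathbb E\langle S_u(x),z_u\rangle\ge\tfrac23\kappa-2\alpha/d\ge\tfrac19 .$$

Obtain $x'$ from $x$ by resampling $x_u$, and put $S'=S_u(x')$. Given $\mu$ and $u$, the vector $z_u$ is independent of $S'$ and has independent centered coordinates of variance at most $1/k$. In particular $\mathbb E\langle S',z_u\rangle=0$.

For fixed $\mu,u,x,x'$, the laws of $S_u(x)$ and $S'$ are within a factor $e^\epsilon$ of each other. Using (3), we conclude that
$$\frac19\le(e^\epsilon-1)\,\mathbb E|\langle S',z_u\rangle|\le\frac{2\epsilon}{\sqrt k}\big(\mathbb E|S'|^2\big)^{1/2}\le\frac{2\epsilon}{\sqrt k}\Big(1+\frac\alpha{\sqrt f}\Big).$$
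Since $\sqrt k/\epsilon\ge36$, this gives $\alpha\ge\sqrt{fk}/(36\epsilon)$. ∎

**Proof of the lower bound in Theorem 3.1.** Put $B=\sqrt{fk\min\{k,L\}}/\epsilon$. By Lemma B.1, it suffices to prove $\alpha\ge c\min\{U,B\}$ for $f\ge1$.

Suppose first that $\Lambda<36^{-4}$. Then $L<2$. Since $k+f\le kU$, we have $\Lambda\ge\epsilon^2/k^2$, so $k/\epsilon^2\ge k/\epsilon>36^2$. Lemma B.2 gives the claim.

Now suppose that $\Lambda\ge36^{-4}$. We may assume $\alpha\le c_1B$, for a small absolute constant $c_1$ chosen below. Then
$$\alpha^2/d\le2c_1^2L/\Lambda .$$
Take $\ell=\min\{k,\max\{1,L/4\}\}$, so that $e^{-2\ell}\ge e^{-2}(2+\Lambda)^{-1/2}$. The function $L\sqrt{2+\Lambda}/\Lambda$ is bounded on $\Lambda\ge36^{-4}$. Hence the hypothesis of Theorem 5.3 holds when $c_1$ is small enough. That theorem gives $\alpha\ge c\sqrt{fk\ell}/\epsilon\ge cB/2$. ∎

## C Adaptive Failures

**Proof of Theorem 6.2.** Restrict the inputs to two opposite points of $H_k$, and project the output onto their line. This reduces the theorem to $k=1$. Let $\alpha$ be the adaptive error. We may assume $\alpha\le f\log U/\epsilon$.

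Use $D$, $d$ and the attackers of Sec. 5.2, with $x$ uniform in $\{\pm1\}^D$. Put $M=\mathbb E_x\max_{|F|\le f}|N_F(x)|$. This is a function of the keys, and $\mathbb EM\le\alpha$.

**The potential.** Let $v$ be a sequence of $j\le f$ users from $D$. Form a random set $F$ from the entries of $v$ and $f-j$ further independent uniform users from $D$. For fixed keys, define
$$R_v=\mathbb E_{x,F}N_F(x),\qquad c_v(u)=\mathbb E_{x,F}[x_uN_F(x)],\qquad p_v(u)=\Pr_F[u\notin F].$$
By (2), the attacker of $u$ can compute, for every $v$,
$$O_v=R_v+x_u\big(p_v(u)+c_v(u)\big). \tag{6}$$
If $u$ occurs in $v$, then $p_v(u)=c_v(u)=0$. Otherwise $p_v(u)=(1-1/d)^{f-j}\ge1/3$.

Bessel's inequality gives $\sum_uc_v(u)^2\le\mathbb E_x\max_FN_F(x)^2$ simultaneously for all $v$. So even when $v$ depends on the keys,
$$\mathbb E\,c_v(u)^2\le\alpha^2/d\quad\text{if $u$ is uniform in $D$ and independent of }(\rho,v). \tag{7}$$

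For $j<f$, write $vw$ for $v$ followed by $w$, and put $\Delta(v,w)=R_v-R_{vw}$. Then $|\Delta(v,w)|\le2M$, and $\Delta(v,w)$ has mean zero over uniform $w\in D$.

**The walk.** Let $T=(\log U)/(200\epsilon)$ and $s=\lceil U^{1/5}\rceil$. Start with the empty sequence and take $f$ steps. At each step, independently draw $s$ uniform candidates from $D$ and $s$ uniform thresholds from $[T,T+1]$. Append the first candidate $w$ for which $\Delta(v,w)$ exceeds its threshold. If there is none, call the step *unsuccessful* and append the last candidate.

If every step succeeds, then $R$ drops by more than $fT$, so $M>fT/2$. We will show that each step is unsuccessful with probability at most $1/(2f)$. It then follows that $\alpha\ge\mathbb EM\ge fT/4$, which is the theorem.

**One step.** Fix a step, and let $v$ be the sequence built before it. Let $\mathcal E_i$ be the event that its first $i$ candidates are rejected. Some $i\in\{0,\dots,s-1\}$ satisfies $\Pr[\mathcal E_i]-\Pr[\mathcal E_{i+1}]\le1/s$. Put $\mathcal E=\mathcal E_i$. Since $\mathcal E_s\subseteq\mathcal E$, it suffices to bound $\Pr[\mathcal E]$.

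Let $u$ be candidate number $i+1$. It is uniform and independent of the keys and of all other draws. By the choice of $i$,
$$\Pr[\mathcal E,\ \Delta(v,u)>T+1]\le1/s. \tag{8}$$
A mean-zero variable bounded above by $2M$ exceeds $-1$ with probability at least $1/(2M+1)$. Averaging first over $u$ and then using Cauchy–Schwarz, we obtain
$$\Pr[\mathcal E,\ \Delta(v,u)>-1]\ge\mathbb E\frac{\mathbf 1_{\mathcal E}}{2M+1}\ge\frac{\Pr[\mathcal E]^2}{2\alpha+1}. \tag{9}$$

**The attacker reproduces the walk.** Let the attacker of $u$ run the walk with the same candidates and thresholds, using $O$ in place of $R$. The pair $(v,\mathbf 1_{\mathcal E})$ is determined by at most $fs$ comparisons of the true walk. Each involves a pair $(v',w)$ such that $u$ is independent of $(\rho,v',w)$.

By (6), replacing $R$ by $O$ changes the compared quantity by at most
$$|p_{v'}(u)-p_{v'w}(u)|+|c_{v'}(u)|+|c_{v'w}(u)| .$$
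The first term is at most $1/d+\mathbf 1[u=w]$. By (7), the whole expression has mean at most $2(1+\alpha)/\sqrt d$.

The threshold for this comparison is uniform on a unit interval and independent of $(\rho,v',w,u)$. So the outcome changes with probability at most that same mean. Hence, for either value of $x_u$, the attacker recovers $(v,\mathbf 1_{\mathcal E})$ except with probability at most
$$\zeta=2fs(1+\alpha)/\sqrt d .$$

**Applying privacy.** Put $V=2\Delta(v,u)$. When $x_u=\pm1$, the quantity $2(O_v-O_{vu})$ equals
$$V^\pm=V\pm2\big(p_v(u)+c_v(u)\big).$$
The candidates and thresholds are independent of the keys. Condition on them and apply privacy to the attacker's run. After accounting for the error probability $\zeta$ on each side, we get
$$\Pr[\mathcal E,V^+>\tau]\le e^\epsilon\Pr[\mathcal E,V^->\tau]+\delta+4\zeta\qquad\text{for all }\tau .$$
The pointwise hypotheses of Lemma 5.1 hold with
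$$w^\pm=2|c_v(u)|+\tfrac12\mathbf 1[u\text{ occurs in }v],$$
and (7) gives $\mathbb E(w^\pm)^2\le(8\alpha^2+f)/d$.

Apply the lemma with $\tau=-2$ and $m=\lceil4T+8\rceil$. Together with (8) and (9), it yields
$$\frac{\Pr[\mathcal E]^2}{2\alpha+1}\le e^{\epsilon m}\Big(\frac1s+\frac{32(8\alpha^2+f)}d+m(\delta+4\zeta)\Big).$$

Now $e^{\epsilon m}\le e^9U^{1/50}$, and both $1+\alpha$ and $mf$ are $O(U^{1/20}\log U)$. The expression in parentheses is therefore $O(U^{-1/5}\log^2U)$, and
$$\Pr[\mathcal E]^2=O\big(U^{1/20+1/50-1/5}\log^3U\big)=O\big(U^{-0.13}\log^3U\big).$$
Since $f^2\le U^{0.1}$, this is at most $1/(4f^2)$ for all sufficiently large $U$. Thus $\Pr[\mathcal E]\le1/(2f)$, as required. ∎
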